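\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\title[Linear and Superlinear Growth with Transient Price Impact]{Linear and Superlinear Growth in Exponential Hedging of the Ornstein--Uhlenbeck Process with Transient Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\begin{abstract}
For an exponential investor in an Ornstein--Uhlenbeck market, temporary linear price impact is known to reduce the growth of the certainty equivalent from $T^2$ to $T$. We determine how far this extends to linear impact with a positive definite decay kernel, whose spectral measure is assumed translation bounded. The terminal position is marked to market. With undelayed observations, the growth is linear if and only if the spectral measure is not singular. For every such kernel we find the rate in closed form, also when prices are observed with a delay. Without delay, a nonzero continuous kernel of size $O(t^{-\gamma})$, $0<\gamma<1/2$, allows growth at most $T^{2-2\gamma}$, and we construct nonnegative kernels which attain this up to logarithmic factors.
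\end{abstract}

\keywords{Exponential Utility Maximization, Transient Price Impact, Ornstein--Uhlenbeck Process, Szeg\H{o}'s Theorem.}

\maketitle

\section{Introduction and the Main Results}\label{sec:1}

Let $T<\infty$, let $W$ be the coordinate process on $C[0,T]$ under the Wiener measure $\mathbb P$, and let $(\mathcal F_t)$ be its augmented filtration. The market has a bank account which pays no interest and a stock whose unaffected price solves
\begin{equation}\label{model}
dS_t=(\mu-S_t)\,dt+dW_t,
\end{equation}
with constants $\mu,S_0\in\mathbb R$. The investor has utility $-e^{-x}$ and starts with no shares.

Without frictions her certainty equivalent is of order $T^2$; see \cite{GNR}, and \cite{HR} for weaker mean reversion. Dolinsky \cite{D25} found that temporary linear impact with market depth $\delta$ makes the growth linear, with rate $(\sqrt{1+\delta}-1)/2$. He then showed in \cite{D26} that an observation delay $H>0$ has the same effect in a frictionless market, with rate $1/(e^{2H}-1)$ if $S_0=\mu$. We ask which forms of linear price impact force linear growth, and how much faster the growth can be for the remaining ones.

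We use the propagator model \cite{BGPW,GSS}. An investor who buys at rate $\phi$ pays the price $S_t+\int_0^tK(t-u)\phi_u\,du$ at time $t$. For a continuous even kernel $K$, the resulting cost is nonnegative for all strategies exactly when $K$ is positive definite, that is, $K(t)=\int e^{i\xi t}\nu(d\xi)$ for a finite symmetric measure $\nu\ge0$. The cost is then
\begin{equation}\label{cost}
\mathcal C(\phi):=\frac12\int_{\mathbb R}|\tilde\phi(i\xi)|^2\,\nu(d\xi),
\qquad \tilde\phi(z):=\int_0^\infty e^{-zt}\phi_t\,dt,
\end{equation}
where functions are always extended by zero.

We take (\ref{cost}) as the definition, and allow every symmetric measure $\nu\geq 0$ which is \emph{translation bounded}: $\sup_y\nu([y,y+1])<\infty$. This is a standing assumption. It also covers the unbounded kernels $|t|^{-\gamma}$, $0<\gamma<1$, and temporary impact, for which $\nu(d\xi)=d\xi/(2\pi\delta)$. The inequality $\max_{[n,n+1]}|y|^2\le\int_n^{n+1}(2|y|^2+|y'|^2)$ and Plancherel's theorem give
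\begin{equation}\label{bounded}
\mathcal C(\psi)\le C_\nu\int_0^\infty(1+t^2)\psi_t^2\,dt,
\end{equation}
so $\mathcal C$ is a bounded quadratic form on $L^2[0,T]$.

As in \cite{D25}, the final position is valued at $S_T$. The terminal wealth is therefore
\begin{equation}\label{por}
V^\phi_T:=\int_0^T\phi_t(S_T-S_t)\,dt-\mathcal C(\phi).
\end{equation}
Fix a delay $H\ge0$, and let $\mathcal A$ be the set of bounded processes which are progressively measurable for the filtration $(\mathcal F_{(t-H)^+})$. We study the certainty equivalent
\begin{equation}\label{problem}
c(T):=\sup_{\phi\in\mathcal A}\left\{-\log\mathbb E_{\mathbb P}\left[\exp(-V^\phi_T)\right]\right\}.
\end{equation}
The first result expresses $c(T)$ through deterministic strategies. Put $\mathcal V(0):=0$ and
\begin{equation}\label{static}
\mathcal V(t):=\sup_{\psi\in L^2[0,t]}\left\{2\,\mathbb E_{\mathbb P}[V^\psi_t]-\operatorname{Var}_{\mathbb P}(V^\psi_t)\right\},\qquad t>0,
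\end{equation}
where the right-hand side is computed for $S_0=\mu+1$.

\begin{thm}\label{thm1}
We have $0\le\mathcal V(t)\le t$ and
\begin{equation}\label{value}
c(T)=\frac12\mathcal V(T)(\mu-S_0)^2+\int_0^{(T-H)^+}\frac{\mathcal V(t)}{2e^{2H}+(e^{2H}-1)\mathcal V(t)}\,dt.
\end{equation}
If $\nu(d\xi)\ge\varepsilon\,d\xi$ for some $\varepsilon>0$, then the value does not change when boundedness of $\phi$ is relaxed to $\int_0^T\phi_t^2dt<\infty$ a.s. In this larger class there is a unique optimal strategy, given by (\ref{optimal}) below.
\end{thm}

Next, write $\nu(d\xi)=\kappa(\xi)\frac{d\xi}{2\pi}+\nu_{\rm sing}(d\xi)$ for the Lebesgue decomposition, and set
\begin{equation}\label{I}
I:=\frac1{2\pi}\int_{\mathbb R}\frac{\log\left(1+(1+\xi^2)\kappa(\xi)\right)}{1+\xi^2}\,d\xi .
\end{equation}
The logarithm is at most $\log(1+\xi^2)+\kappa(\xi)$, so $I<\infty$. Clearly $I=0$ if and only if $\nu$ is singular. We use the convention $1/0=\infty$.

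\begin{thm}\label{thm2}
We have $\lim_{t\to\infty}\mathcal V(t)=2/(e^{2I}-1)$. If $I>0$, or $H=0$, or $S_0=\mu$, then
\begin{equation}\label{rate}
\lambda:=\lim_{T\to\infty}\frac{c(T)}T=\frac1{e^{2(H+I)}-1}.
\end{equation}
In particular, for $H=0$ we have $c(T)=O(T)$ if and only if $\nu$ is not singular with respect to Lebesgue measure.
\end{thm}

The last result determines how much can be gained beyond linear growth when the impact decays at a given speed.

\begin{thm}\label{thm3}
Let $H=0$.

{\rm (i)} If $K\not\equiv0$ is continuous and positive definite, and $K(t)\to0$ as $t\to\infty$, then there is a constant $C$ such that
$$c(T)\le CT\left(1+\int_0^TK(t)^2dt\right),\qquad T\ge1.$$
In particular, $K(t)=O(t^{-\gamma})$ with $0<\gamma<1/2$ implies $c(T)=O(T^{2-2\gamma})$.

{\rm (ii)} For every $\gamma\in(0,1/2)$ there are a continuous positive definite kernel $K$ and a constant $C$ such that $K(0)=1$, $0\le K(t)\le Ct^{-\gamma}$ for $t>0$, and
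$$c(T)\ge\frac{T^{2-2\gamma}}{C(\log T)^4}\qquad\text{for all large }T.$$
\end{thm}

We turn to the financial meaning of these results. By (\ref{rate}), a nonsingular impact affects the long-run rate exactly like an additional delay of length $I$, and the two delays add up. The singular part of $\nu$, which includes permanent impact (an atom at the origin), then has no effect on the rate.

Both earlier results are special cases. For $\nu=0$ we have $\mathcal V(t)=t$ by Lemma \ref{lem:static}, and (\ref{value}) is the value found in \cite[Theorem 2.1]{D26}. For temporary impact, the identity
$$\frac1{2\pi}\int_{\mathbb R}\frac{\log(a^2\xi^2+b^2)}{1+\xi^2}\,d\xi=\log(a+b),\qquad a,b>0,$$
gives $e^I=(1+\sqrt{1+\delta})/\sqrt\delta$. For $H=0$ this is the rate $(\sqrt{1+\delta}-1)/2$ of \cite{D25}.

Let $H=0$ for the rest of this discussion. For the kernel $K(t)=K_0e^{-r|t|}$ of \cite{OW}, the same identity yields
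$$\lambda=\frac{\sqrt{(1+2K_0r)(r^2+2K_0r)}+r-2K_0r}{4K_0r}.$$
A multiple of the kernel $|t|^{-\gamma}$, $0<\gamma<1$, has $\kappa(\xi)=\varepsilon|\xi|^{\gamma-1}$. Substitute $\xi=\varepsilon^{-1/(1+\gamma)}u$ in (\ref{I}) and use $\int_0^\infty u^{-2}\log(1+u^p)\,du=\pi/\sin(\pi/p)$ for $p>1$. This gives
$$\lambda\sim\frac12\sin\left(\frac\pi{1+\gamma}\right)\varepsilon^{-1/(1+\gamma)},\qquad\varepsilon\downarrow0.$$
So the square-root dependence on the market depth in \cite{D25} is the endpoint $\gamma=1$ of a family of power laws.

Formula (\ref{rate}) also gives a sharp lower bound. For a continuous kernel, Jensen's inequality shows that $e^{2I}\le1+\frac1\pi\int\kappa\,d\xi\le1+2K(0)$. Hence
$$\lambda\ge\frac1{2K(0)}.$$
Equality requires that $\nu_{\rm sing}=0$ and that $(1+\xi^2)\kappa(\xi)$ is constant, so it holds exactly for $K(t)=K(0)e^{-|t|}$. For a given immediate impact, the worst market is the one in which impact decays at the speed of mean reversion.

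Finally, by Theorem \ref{thm3}, every number in $(1,2)$ is the limit of $\log c(T)/\log T$ for some nonnegative kernel which decays like a power, while decay $O(t^{-\gamma})$ with $\gamma>1/2$ forces linear growth for every nonzero continuous kernel. The kernels in part (ii) cannot be made monotone. Indeed, if a continuous positive definite $K$ is nonincreasing on $[0,\infty)$ and not constant, then $K'$ is a nonzero finite measure. Thus $\xi\,\nu(d\xi)$ has a nonzero bounded density, and $I>0$.

\begin{remark}
The idea of splitting the problem into one deterministic problem for each Brownian increment comes from \cite{BDR,D25}. Those papers rely on a duality theorem for temporary impact. Since $\mathcal C$ need not be coercive, we use a direct minimax argument instead.

Transient impact with exponential utility was studied in \cite{BV} for the Bachelier model and exponential resilience. Problems with signals and quadratic criteria were solved in \cite{NV} for exponential kernels and in \cite{AN} for general ones. Closest to Theorem \ref{thm2} is Smerlak \cite{Sm}, who values an Ornstein--Uhlenbeck signal by evaluating a Wiener--Hopf factor at one point, as (\ref{I}) does. His criterion is the stationary expected gain with a running inventory penalty. It has a finite rate even without price impact, so the dichotomy studied here does not arise.

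The least squares problem in Lemma \ref{lem:szego} is the linear filtering of an Ornstein--Uhlenbeck signal in colored noise. Error formulas of this type are classical (see \cite{Sn} and the survey \cite{Kai}), and we claim no novelty for that lemma. The measure in Lemma \ref{lem:cantor} is a variant of known random constructions of Salem sets, as in \cite{LP}.
\end{remark}

\begin{remark}
Like \cite{D25}, we do not require liquidation at time $T$. We prove the existence of an optimal strategy only when the impact has a temporary component. In Theorem \ref{thm3} the power of $T$ is optimal, but we do not determine the optimal logarithmic factor.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

Set $x:=S_0-\mu$ and $G(t,u):=e^{u-T}-e^{u-t}\mathbf 1_{u\le t}$. Solving (\ref{model}) gives
\begin{equation}\label{increment}
S_T-S_t=xG(t,0)+\int_0^TG(t,u)\,dW_u.
\end{equation}
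Define a bounded operator $A:L^2[0,T]\to C[0,T]$ by $(A\psi)_u:=\int_0^TG(t,u)\psi_t\,dt$. For $s\in[0,T]$, $\theta\in\mathbb R$ and $\psi\in L^2[s,T]$ put
\begin{equation}\label{Js}
J^\theta_s(\psi):=\theta(A\psi)_s-\frac12\int_s^T(A\psi)_u^2\,du-\mathcal C(\psi).
\end{equation}
These functionals are maximized in Lemma \ref{lem:static}, which also shows that $0\le\mathcal V(t)\le t$.

Let $\mathcal L_H$ be the Hilbert space of pairs $p=(a,l)\in L^2[0,T]\times L^2([0,T]^2)$ with $l_{t,s}=0$ for $t<s+H$. Note that $\mathcal L_H\subset\mathcal L_0$. For $p\in\mathcal L_0$ define
\begin{align*}
N(p)&:=x(Aa)_0-\mathcal C(a)+\int_0^T\left((Al_{\cdot,s})_s-\mathcal C(l_{\cdot,s})\right)ds,\\
Bp&:=\left(Aa,\ \left(\mathbf 1_{s\le u}(Al_{\cdot,s})_u\right)_{u,s}\right)\in\mathcal L_0,\\
J(p)&:=N(p)-\frac12\|Bp\|^2=J^x_0(a)+\int_0^TJ^1_s(l_{\cdot,s})\,ds.
\end{align*}
The functional $N$ is concave and continuous, and $B$ is a bounded linear operator.

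\begin{lem}\label{lem:J}
The number $J^*:=\sup_{p\in\mathcal L_H}J(p)$ equals the right-hand side of (\ref{value}).
\end{lem}
\begin{proof}
Let $(f_n)$ be dense in $L^2[0,T]$, with $f_1=0$. The functions $s\mapsto J^1_s(f_n\mathbf 1_{[s+H,T]})$ are continuous. Their supremum over $n$ is the supremum of $J^1_s$ over $L^2[s+H,T]$, which is therefore measurable in $s$. For each $s$, let $l_{\cdot,s}$ be the best of the first $n$ candidates. Letting $n\to\infty$, monotone convergence gives
$$J^*=\sup_{a\in L^2[0,T]}J_0^x(a)+\int_0^{(T-H)^+}\sup_{\psi\in L^2[s+H,T]}J^1_s(\psi)\,ds.$$
Now apply Lemma \ref{lem:static}(ii).
\end{proof}

Let $\mathcal Q$ be the set of probability measures $\mathbb Q\ll\mathbb P$ with finite relative entropy $\operatorname{Ent}(\mathbb Q|\mathbb P)$. By F\"ollmer's theorem (see \cite{Le}), for each $\mathbb Q\in\mathcal Q$ there is an adapted process $\eta$ such that $W^{\mathbb Q}:=W-\int_0^\cdot\eta_u\,du$ is a $\mathbb Q$-Brownian motion and $\operatorname{Ent}(\mathbb Q|\mathbb P)=\frac12\|\eta\|^2_{\mathbb Q}$. Here $\|\cdot\|_{\mathbb Q}$ is the norm of $L^2(dt\otimes\mathbb Q)$. By (\ref{bounded}) and (\ref{increment}),
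$$F(\phi,\mathbb Q):=\mathbb E_{\mathbb Q}[V^\phi_T]+\operatorname{Ent}(\mathbb Q|\mathbb P)$$
is a continuous concave function of $\phi\in L^2(dt\otimes\mathbb Q)$. For $p=(a,l)\in\mathcal L_0$ put
$$Z^p_t:=a_t+\int_0^tl_{t,s}\,dW^{\mathbb Q}_s .$$
Then $\|Z^p\|_{\mathbb Q}=\|p\|$. If $p\in\mathcal L_H$, then $Z^p$ has a version which is progressively measurable for $(\mathcal F_{(t-H)^+})$.

\begin{lem}\label{lem:identity}
For all $\mathbb Q\in\mathcal Q$ and $p\in\mathcal L_0$,
\begin{equation}\label{identity}
F(Z^p,\mathbb Q)=J(p)+\frac12\|\eta+Z^{Bp}\|^2_{\mathbb Q}.
\end{equation}
\end{lem}
\begin{proof}
Insert (\ref{increment}), with $dW_u=dW^{\mathbb Q}_u+\eta_u\,du$, into (\ref{por}). The It\^o isometry gives $\mathbb E_{\mathbb Q}[\mathcal C(Z^p)]=\mathcal C(a)+\int_0^T\mathcal C(l_{\cdot,s})\,ds$, and then
$$\mathbb E_{\mathbb Q}[V_T^{Z^p}]=N(p)+\int_0^T\!\!\int_0^TG(t,u)\,\mathbb E_{\mathbb Q}[Z^p_t\eta_u]\,dt\,du.$$
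Since $\eta$ is adapted, $Z^p_t$ may be replaced by $\mathbb E_{\mathbb Q}[Z^p_t|\mathcal F_u]=a_t+\int_0^ul_{t,s}\,dW^{\mathbb Q}_s$. By the stochastic Fubini theorem, the integral of this expression against $G(t,u)\,dt$ is $Z^{Bp}_u$. Hence
$$F(Z^p,\mathbb Q)=N(p)+\langle Z^{Bp},\eta\rangle_{\mathbb Q}+\frac12\|\eta\|_{\mathbb Q}^2,$$
and (\ref{identity}) follows by completing the square.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm1}]
\emph{Step 1: $c(T)\ge J^*$.}
For $\phi\in\mathcal A$ the variable $V^\phi_T$ has exponential moments of all orders. Let $\mathbb P^\phi$ be the probability measure whose density is proportional to $\exp(-V_T^\phi)$. A measure has finite entropy relative to $\mathbb P^\phi$ if and only if it lies in $\mathcal Q$, and
\begin{equation}\label{gibbs}
F(\phi,\mathbb Q)=-\log\mathbb E_{\mathbb P}[\exp(-V^\phi_T)]+\operatorname{Ent}(\mathbb Q|\mathbb P^\phi).
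\end{equation}
Thus $c(T)=\sup_{\phi\in\mathcal A}\min_{\mathbb Q\in\mathcal Q}F(\phi,\mathbb Q)$. Moreover, $F(\phi,\cdot)$ is convex and its sublevel sets are weakly compact \cite[Lemma 1.4.3]{DE}. By truncating $Z^p$, $p\in\mathcal L_H$, and using (\ref{identity}), we get
\begin{equation}\label{dual}
\sup_{\phi\in\mathcal A}F(\phi,\mathbb Q)\ge J^*\qquad\text{for all }\mathbb Q\in\mathcal Q.
\end{equation}

We conclude with the standard minimax argument. Fix $v<J^*$. By (\ref{dual}), the compact sets $\{F(\phi,\cdot)\le v\}$, $\phi\in\mathcal A$, have empty intersection. So there are $\phi^1,\dots,\phi^n\in\mathcal A$ with $\max_iF(\phi^i,\mathbb Q)>v$ for all $\mathbb Q\in\mathcal Q$. The convex set
$$\{y\in\mathbb R^n:\ \text{there is }\mathbb Q\in\mathcal Q\text{ with }y_i\ge F(\phi^i,\mathbb Q)\text{ for all }i\}$$
does not meet $(-\infty,v)^n$. A separating hyperplane gives convex weights $w_i$ with $\sum_iw_iF(\phi^i,\mathbb Q)\ge v$ for all $\mathbb Q$. By concavity, $F(\sum_iw_i\phi^i,\mathbb Q)\ge v$ for all $\mathbb Q$, and so $c(T)\ge v$.

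\emph{Step 2: $c(T)\le J^*$.}
Since $N$ is concave, for $p,p'\in\mathcal L_H$ and $w\in(0,1)$ we have
$$J^*\ge J(wp+(1-w)p')\ge wJ(p)+(1-w)J(p')+\frac{w(1-w)}2\|Bp-Bp'\|^2.$$
Let $(p_n)$ be a maximizing sequence. The choice $w=1/2$ shows that $(Bp_n)$ is a Cauchy sequence. Call its limit $b\in\mathcal L_0$. Taking $p'=p_n$, letting $n\to\infty$, dividing by $w$ and letting $w\downarrow0$, we obtain
\begin{equation}\label{saddle}
J(p)+\frac12\|Bp-b\|^2\le J^*,\qquad p\in\mathcal L_H.
\end{equation}

Hitsuda's theorem \cite{Hi}, combined with a Cameron--Martin shift, states the following. If $\bar W$ is a Brownian motion and $(a,l)\in\mathcal L_0$, then the process $\bar W_t-\int_0^t(a_u+\int_0^ul_{u,s}\,d\bar W_s)\,du$ generates the same filtration as $\bar W$, and its law is equivalent to $\mathbb P$. Let $\hat{\mathbb Q}$ be this law for $(a,l)=b$. Then $\hat{\mathbb Q}\in\mathcal Q$, and its drift is $\eta=-Z^b$. From now on all processes $Z^p$ refer to $\hat{\mathbb Q}$.

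Let $\mathcal G\subset L^2(\hat{\mathbb Q})$ be the closed span of the constants and of the variables $W^{\hat{\mathbb Q}}_t$. It contains $S_T-S_t$ for every $t$. Let $\phi$ be progressively measurable for $(\mathcal F_{(t-H)^+})$ with $\|\phi\|_{\hat{\mathbb Q}}<\infty$. Since $\phi_t$ is independent of the increments of $W^{\hat{\mathbb Q}}$ after time $(t-H)^+$, the orthogonal projection of $\phi$ onto $L^2([0,T];\mathcal G)$ is $Z^p$ for some $p\in\mathcal L_H$. Orthogonality gives
$$\mathbb E_{\hat{\mathbb Q}}[V^\phi_T]=\mathbb E_{\hat{\mathbb Q}}[V^{Z^p}_T]-\mathbb E_{\hat{\mathbb Q}}[\mathcal C(\phi-Z^p)].$$
Hence, by (\ref{identity}) and (\ref{saddle}),
\begin{equation}\label{upper}
F(\phi,\hat{\mathbb Q})\le F(Z^p,\hat{\mathbb Q})=J(p)+\frac12\|Bp-b\|^2\le J^*.
\end{equation}
Together with (\ref{gibbs}), Step 1 and Lemma \ref{lem:J}, this proves (\ref{value}).

\emph{Step 3: the optimal strategy.}
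Suppose that $\nu(d\xi)\ge\varepsilon\,d\xi$, so that $\mathcal C(\psi)\ge\pi\varepsilon\|\psi\|^2$. Then $J$ is strongly concave and has a unique maximizer $\hat p=(\hat a,\hat l)$ in $\mathcal L_H$. By (\ref{saddle}), $b=B\hat p$. Set
\begin{equation}\label{optimal}
\hat\phi_t:=\hat a_t+\int_0^{(t-H)^+}\hat l_{t,s}\,dW^{\hat{\mathbb Q}}_s.
\end{equation}
By (\ref{upper}), the quadratic functional $F(\cdot,\hat{\mathbb Q})$ attains its maximum $J^*$ over the processes considered in Step 2 at $\hat\phi$. So Jensen's inequality yields, for every $\phi$ in the larger class,
\begin{equation}\label{stability}
-\log\mathbb E_{\mathbb P}[\exp(-V^\phi_T)]\le F(\phi,\hat{\mathbb Q})\le J^*-\pi\varepsilon\|\phi-\hat\phi\|^2_{\hat{\mathbb Q}}.
\end{equation}
This includes the case $\|\phi\|_{\hat{\mathbb Q}}=\infty$, in which all terms are $-\infty$, because
$$V^\phi_T\le\frac1{2\pi\varepsilon}\int_0^T(S_T-S_t)^2dt-\frac{\pi\varepsilon}2\int_0^T\phi_t^2dt.$$
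Thus the value is unchanged, and only $\hat\phi$ can be optimal. By (\ref{stability}) and $\hat{\mathbb Q}\sim\mathbb P$, a maximizing sequence in $\mathcal A$ has a subsequence which converges to $\hat\phi$ in $L^2[0,T]$, $\mathbb P$-a.s. Fatou's lemma shows that $\hat\phi$ is optimal.
\end{proof}

\section{Proof of Theorems \ref{thm2} and \ref{thm3}}\label{sec:3}

Let $\Pi(d\xi):=\frac{d\xi}{\pi(1+\xi^2)}$, so that $\int e^{i\xi t}\,\Pi(d\xi)=e^{-|t|}$. We regard the space $L^2(\Pi)\oplus L^2(2\nu)$ of pairs of complex functions as a real Hilbert space. In it we consider the vectors
$$e_t:=(e^{-i\xi t},0),\qquad U\psi:=(\tilde\psi(i\xi),\tilde\psi(i\xi)).$$
Let $L^2_c$ be the set of real functions in $L^2[0,\infty)$ with compact support. Lemma \ref{lem:static}(iii) and Lemma \ref{lem:szego} state that
\begin{align}
R(t):=\inf_{\psi\in L^2[0,t]}\|e_0-U\psi+\tilde\psi(0)e_t\|^2&=\frac2{2+\mathcal V(t)},\label{R}\\
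\inf_{\psi\in L^2_c}\|e_0-U\psi\|^2&=1-e^{-2I}.\label{szego}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm2}]
We show that $R(t)\to1-e^{-2I}$. The issue is the term $\tilde\psi(0)e_t$, which comes from the terminal position.

Let $n\in\mathbb N$. Adding to $\nu$ an atom of mass $n$ at the origin does not change $I$. By (\ref{szego}) for this new measure, there is $\psi\in L^2_c$ with
$$\|e_0-U\psi\|^2+2n\tilde\psi(0)^2\le1-e^{-2I}+1/n\le2.$$
For all $t$ beyond the support of $\psi$ we get $\sqrt{R(t)}\le\sqrt{1-e^{-2I}+1/n}+1/\sqrt n$. Hence $\limsup_{t\to\infty}R(t)\le1-e^{-2I}$.

For the reverse inequality we may assume that $I>0$. Put $\rho(\xi):=(1+\xi^2)\kappa(\xi)$, so that the absolutely continuous part of $2\nu$ is $\rho\,d\Pi$. Let $P$ be the projection onto the orthogonal complement of $U(L^2_c)$. Since $|e^{-i\xi t}-y|^2+\rho|y|^2\ge\rho/(1+\rho)$ for all $y\in\mathbb C$, we have
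$$\|Pe_t\|^2\ge\int\frac\rho{1+\rho}\,d\Pi>0\qquad\text{for all }t.$$
Moreover,
$$R(t)\ge\min_{y\in\mathbb R}\|Pe_0+yPe_t\|^2=\|Pe_0\|^2-\frac{\langle Pe_0,e_t\rangle^2}{\|Pe_t\|^2}.$$
The first term equals $1-e^{-2I}$ by (\ref{szego}). The second tends to zero by the Riemann--Lebesgue lemma, because $\Pi$ is absolutely continuous.

By (\ref{R}), $\mathcal V(t)\to2/(e^{2I}-1)$. Therefore the integrand in (\ref{value}), which is locally bounded, tends to $1/(e^{2(H+I)}-1)$. The first term in (\ref{value}) is bounded if $I>0$ and vanishes if $S_0=\mu$. If $I=H=0$, it suffices that this term is nonnegative. This proves (\ref{rate}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) Let $\chi(u):=(1-|u|)^+$. Its Fourier transform $\hat\chi$ takes values in $[0,1]$ and vanishes only at points of $2\pi\mathbb Z$. The function
$$k(u):=(K*\chi)(u)=\int e^{i\xi u}\hat\chi(\xi)\,\nu(d\xi)$$
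is even and continuously differentiable, tends to zero at infinity, and satisfies $|k|\le k(0)$. Also $k(0)>0$, since otherwise $K$ would be periodic. Put
$$g_u:=k(u)-\frac{k(T)}{k(0)}k(u-T),\qquad u\in[0,T].$$
Then $g_T=0$, and $g_0\ge k(0)/2$ for large $T$. Since $\|\chi\|_{L^1}+\|\dot\chi\|_{L^1}=3$, Young's inequality gives
$$\|\dot g+g\|_{L^2[0,T]}\le6\|K\|_{L^2[-T-1,T+1]}.$$
Furthermore, $g_u=\int e^{i\xi u}h(\xi)\,\nu(d\xi)$ with $|h|\le2$. So $|\int_0^T\psi_ug_u\,du|\le2\sqrt{K(0)}\sqrt{2\mathcal C(\psi)}$ for all $\psi\in L^2[0,T]$. By (\ref{parts}) below and the Cauchy--Schwarz inequality,
$$g_0^2\,(A\psi)_0^2\le\left(4K(0)+36\|K\|^2_{L^2[-T-1,T+1]}\right)\left(\|A\psi\|_{L^2[0,T]}^2+2\mathcal C(\psi)\right).$$
Lemma \ref{lem:static}(i) now gives $\mathcal V(T)\le C(1+\int_0^TK^2dt)$ for large $T$. As $\mathcal V(T)\le T$, this holds for all $T$ after increasing $C$. The claim follows from (\ref{value}).

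(ii) Take $\nu$ and the sets $D_j$ from Lemma \ref{lem:cantor}. Below, $C$ denotes constants which depend only on $\gamma$. For large $t$, put $m:=\lceil\log_2t\rceil$ and choose $j$ such that
$$r:=2^{1-j}\in\left[\frac{6\log t}t,\frac{12\log t}t\right).$$
Then $|D_j|\le C(\log t)^2r^{-2\gamma}\le t$. Hence $m|D_j|e^{-rt/2}\le1/t$ and $2^{-m}\le1/t$. Lemma \ref{lem:filter} yields
$$R(t)\le C\left((\log t)^3r^{1-2\gamma}+t^{-2}\right)\le Ct^{2\gamma-1}(\log t)^4.$$
By (\ref{R}), $\mathcal V(t)\ge t^{1-2\gamma}/(C(\log t)^4)$ for large $t$. Since $c(T)\ge\frac12\int_{T/2}^T\mathcal V(t)\,dt$ by (\ref{value}), the proof is complete.
\end{proof}

\section{Auxiliary Results}\label{sec:4}

This section contains the deterministic statements used above. For $\psi\in L^2[0,T]$ write
$$\ell(\psi):=(A\psi)_0,\qquad q(\psi):=\|A\psi\|^2_{L^2[0,T]}+2\mathcal C(\psi).$$
If $g$ is absolutely continuous on $[0,T]$ with $\dot g\in L^2$, then variation of constants gives $g_T-g_t=g_0G(t,0)+\int_0^TG(t,u)(\dot g_u+g_u)\,du$. Consequently,
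\begin{equation}\label{parts}
\int_0^T\psi_t(g_T-g_t)\,dt=g_0\,\ell(\psi)+\int_0^T(A\psi)_u(\dot g_u+g_u)\,du.
\end{equation}

\begin{lem}\label{lem:static}
{\rm (i)} With $0/0:=0$, we have $\mathcal V(T)=\sup_\psi\ell(\psi)^2/q(\psi)\le T$. If $\nu=0$, then $\mathcal V(T)=T$.

{\rm (ii)} We have $\sup_{\psi}J^\theta_0(\psi)=\frac12\theta^2\mathcal V(T)$. If $s\geq 0$ and $t:=T-s-H\ge0$, then
$$\sup_{\psi\in L^2[s+H,T]}J^1_s(\psi)=\frac{\mathcal V(t)}{2e^{2H}+(e^{2H}-1)\mathcal V(t)}.$$

{\rm (iii)} Equality (\ref{R}) holds.
\end{lem}
\begin{proof}
(i) Taking $g\equiv1$ in (\ref{parts}) gives $\ell(\psi)=-\int_0^T(A\psi)_u\,du$, so $\ell^2\le Tq$. By (\ref{increment}), the expression in (\ref{static}) for the horizon $T$ is $2\ell(\psi)-q(\psi)$. Its maximum over the multiples of $\psi$ is $\ell(\psi)^2/q(\psi)$.

For the case $\nu=0$ it remains to see that the range of $A$ is dense in $L^2[0,T]$. Let $h$ be orthogonal to the range, and solve $\dot g+g=h$ with $g_0=0$. By (\ref{parts}), $g$ is constant, so $h=0$.

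(ii) The first claim follows from $J^\theta_0=\theta\ell-q/2$. Let $\psi\in L^2[s+H,T]$, and let $\ell,q$ now denote the quantities associated with the shifted function $\psi_{s+H+\cdot}$ and the horizon $t$. The cost $\mathcal C$ is shift invariant, and $(A\psi)_u=e^{u-s-H}\ell$ for $u\le s+H$. Hence
$$J^1_s(\psi)=e^{-H}\ell-\frac12\left(\frac{1-e^{-2H}}2\,\ell^2+q\right).$$
The maximum over the multiples of $\psi$ is $y/(2e^{2H}+(e^{2H}-1)y)$ with $y=\ell^2/q$. This is increasing in $y$, so (i) gives the claim.

(iii) Let $\sigma$ be the signed measure on $[0,T]$ with density $\psi$ and an atom of mass $-\tilde\psi(0)$ at $T$. Then $(A\psi)_u=-\int_{[u,T]}e^{u-t}\sigma(dt)$. Using $e^{-|t-v|}=e^{-t-v}+2\int_0^{t\wedge v}e^{2u-t-v}du$, we get
\begin{align*}
\|e_0-U\psi+\tilde\psi(0)e_T\|^2&=1-2\int e^{-t}\sigma(dt)+\iint e^{-|t-v|}\sigma(dt)\sigma(dv)+4\mathcal C(\psi)\\
&=(1+\ell(\psi))^2+2q(\psi).
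\end{align*}
The minimum over the multiples of $\psi$ is $2/(2+\ell^2/q)$, and (i) applies again.
\end{proof}

The next lemma transfers Szeg\H{o}'s theorem to our setting. We use that theorem in the following form \cite[Chapter 2]{Si}. Let $\sigma$ be a finite positive measure on the unit circle, and let $w$ be the density of its absolutely continuous part with respect to the uniform distribution $\mathsf m$. Then the infimum of $\int|p|^2d\sigma$ over all polynomials with $p(0)=1$ equals $\exp\int\log w\,d\mathsf m$.

\begin{lem}\label{lem:szego}
Equality (\ref{szego}) holds.
\end{lem}
\begin{proof}
We have $\|e_0-U\psi\|^2=1-2\tilde\psi(1)+\|U\psi\|^2$. So it suffices to prove that
\begin{equation}\label{christoffel}
\inf\{\|U\psi\|^2:\ \psi\in L^2_c,\ \tilde\psi(1)=1\}=e^{2I}.
\end{equation}
Recall that $2I=\int\log(1+\rho)\,d\Pi$, where $\rho=(1+\xi^2)\kappa$. The function $\tilde\psi$ is entire and bounded in the right half-plane, and $\Pi$ is the harmonic measure of this half-plane at $z=1$. Thus $\int\log|\tilde\psi(i\xi)|\,\Pi(d\xi)\ge\log|\tilde\psi(1)|=0$. By Jensen's inequality,
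$$\|U\psi\|^2\ge\int|\tilde\psi(i\xi)|^2(1+\rho)\,d\Pi\ge e^{2I}.$$

Conversely, the map $\xi\mapsto\zeta=\frac{1-i\xi}{1+i\xi}$ sends $\Pi$ to $\mathsf m$, and $\frac4{1+\xi^2}=|1+\zeta|^2$. Let $\sigma$ be the image of the finite measure $\frac4{1+\xi^2}(\Pi+2\nu)$. Since $\int\log|1+\zeta|\,d\mathsf m=0$, the infimum in Szeg\H{o}'s theorem is $e^{2I}$. By the symmetry of $\nu$ and convexity, we may restrict it to polynomials $p$ with real coefficients. For such $p$, the function
$$\frac2{1+z}\,p\left(\frac{1-z}{1+z}\right)$$
is the Laplace transform of a function $\psi$ which equals $e^{-t}$ times a real polynomial. We have $\tilde\psi(1)=1$ and $\|U\psi\|^2=\int|p|^2d\sigma$. By (\ref{bounded}), applied to $\Pi+2\nu$, the vectors $U(\psi\mathbf 1_{[0,n]})$ converge to $U\psi$. Normalizing these truncations proves (\ref{christoffel}).
\end{proof}

Superlinear growth comes from strategies which act almost like one block trade but avoid the frequencies charged by $\nu$. The following lemma constructs them.

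\begin{lem}\label{lem:filter}
Let $\nu$ be a probability measure and $r>0$. Let $D\subset\mathbb R$ be a finite symmetric set with $0\in D$, such that every point of the support of $\nu$ is within $r/2$ of $D$. Then for all $m\in\mathbb N$ and $t>0$,
$$\sqrt{R(t)}\le\sqrt{2mr|D|+2\cdot4^{-m}}+3m|D|e^{-rt/2}.$$
\end{lem}
\begin{proof}
Consider the real rational function
$$\Theta(z):=\prod_{y\in D}\left(\frac{z-iy}{z-iy+r}\right)^m=\prod_{y\in D}\left(1-\frac r{z-iy+r}\right)^m.$$
For $\operatorname{Re}z\ge-r/2$ every factor has modulus at most one. So in this half-plane
\begin{equation}\label{theta}
|\Theta(z)|\le1,\qquad|1-\Theta(z)|\le m\sum_{y\in D}\frac r{|z-iy+r|}.
\end{equation}
In addition, $\Theta(0)=0$, and $|\Theta(i\xi)|\le2^{-m}$ on the support of $\nu$. Since $\int\Theta(i\xi)\,\Pi(d\xi)=\Theta(1)$, we obtain
\begin{equation}\label{theta2}
\int|1-\Theta(i\xi)|^2d\Pi+2\int|\Theta(i\xi)|^2d\nu\le2(1-\Theta(1))+2\cdot4^{-m}\le2mr|D|+2\cdot4^{-m}.
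\end{equation}

By partial fractions, $\Theta=1-\tilde f$ for a real function $f$ with $f_u=O(u^{m-1}e^{-ru})$ as $u\to\infty$. On the line $z=-r/2+i\xi$, each term of the sum in (\ref{theta}) has norm $\sqrt r$ in $L^2(d\xi/2\pi)$. Plancherel's theorem gives $\int_0^\infty e^{ru}f_u^2\,du\le m^2|D|^2r$. By the Cauchy--Schwarz inequality,
$$\int_t^\infty|f_u|\,du\le\epsilon:=m|D|e^{-rt/2}.$$
Take $\psi^n:=n\mathbf 1_{[0,1/n]}-f\mathbf 1_{[0,t]}$ in (\ref{R}). As $n\to\infty$, the transforms $\tilde\psi^n(i\xi)$ converge boundedly to a function which is everywhere within $\epsilon$ of $\Theta(i\xi)$. In particular, its value at $0$ has modulus at most $\epsilon$. The measure $\Pi+2\nu$ has mass $3$. So $\sqrt{R(t)}$ exceeds the square root of the left-hand side of (\ref{theta2}) by at most $(\sqrt3+1)\epsilon\le3\epsilon$.
\end{proof}

It remains to find a decaying kernel whose spectral measure has a small support.

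\begin{lem}\label{lem:cantor}
Let $\gamma\in(0,1/2)$. There are a symmetric probability measure $\nu$ and a constant $C$ with the following properties. The kernel $K$ of $\nu$ satisfies $0\le K(t)\le Ct^{-\gamma}$ for $t>0$. For every $j\ge0$ there is a symmetric set $D_j\ni0$ with $|D_j|\le C(j+1)^22^{2\gamma j}$, such that every point of the support of $\nu$ is within $2^{-j}$ of $D_j$.
\end{lem}
\begin{proof}
The sequence $y_j:=\min(j,\gamma j+\log_2(j+1))$ is increasing and concave, with $y_0=0$ and $y_1=1$. Hence the numbers $N_j:=2^{\lfloor y_j\rfloor}$ satisfy $N_{j+1}/N_j\in\{1,2\}$. They are comparable to $(j+1)2^{\gamma j}$.

We construct decreasing sets
$$E_j=\bigcup_{n\in\Lambda_j}[n2^{-j},(n+1)2^{-j}],\qquad\Lambda_j\subset\{0,\dots,2^j-1\},\quad|\Lambda_j|=N_j,$$
starting with $E_0=[0,1]$. Let $\varphi_j$ be the characteristic function of the uniform distribution on $E_j$. If $N_{j+1}=2N_j$, put $E_{j+1}:=E_j$. Otherwise keep the left or the right half of the $n$-th interval, according to a sign $\epsilon_n=\pm1$. In this case
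$$\varphi_{j+1}(t)-\varphi_j(t)=\frac{h(2^{-j}t)}{N_j}\sum_{n\in\Lambda_j}\epsilon_ne^{in2^{-j}t},\qquad h(y):=\int_0^{1/2}e^{iyu}du-\int_{1/2}^1e^{iyu}du,$$
and $|h(y)|\le\min(|y|,4/|y|)$. By the Salem--Zygmund inequality \cite[Chapter 6]{Kah}, the signs can be chosen so that
$$\max_{y\in\mathbb R}\Big|\sum_{n\in\Lambda_j}\epsilon_ne^{iny}\Big|\le C\sqrt{(j+1)N_j}$$
with an absolute constant $C$. In both cases we obtain
$$|\varphi_{j+1}(t)-\varphi_j(t)|\le C2^{-\gamma j/2}\min(2^{-j}t,2^j/t),\qquad t>0.$$
Sum this separately over $2^j\le t$ and $2^j>t$, and use $|\varphi_0(t)|\le2/t$. It follows that the uniform distributions on $E_j$ converge weakly to a distribution on $\bigcap_jE_j$, whose characteristic function $\varphi$ satisfies $|\varphi(t)|\le Ct^{-\gamma/2}$ for $t\ge1$.

Let $\nu$ be the law of the difference of two independent variables with this distribution. Then $K=|\varphi|^2$ satisfies the stated bounds, and we can take $D_j:=2^{-j}(\Lambda_j-\Lambda_j)$.
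\end{proof}

\end{document}
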